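# Heavy Tails Are Not Free: Tight Bounds for Linear Regression from Heterogeneous Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose many sources each contribute a small batch of regression samples in $\mathbb R^d$, the sources form $k$ unknown subgroups, and we want the regression vector of a subgroup of weight $\alpha$. Jain, Sen, Kong, Das and Orlitsky reach error $\epsilon\sigma$ from $\tilde O(d/(\alpha^2\epsilon^4))$ batches of size two and a few medium batches. Their noise has variance $\sigma^2$ and may be heavy-tailed, but is independent of the input. They remark that bounds on its conditional mean and variance can replace independence.

We determine how far these results can be pushed. Under independence, their number of pairs is optimal. Without it, the optimal number is $\tilde\Theta(d/(\alpha^2\epsilon^8))$, already for three subgroups that share one input distribution. For $N$ small batches of size $n$, the optimal error is $\tilde\Theta\big(\sigma n^{-1/2}(d/(\alpha^2N))^{1/8}\big)$. For pairs and noise with $q$ conditional moments, we find the entire trade-off between small and medium batches. No finite $q$ restores the rate of independent noise. All lower bounds are information-theoretic, and all are matched in polynomial time up to logarithmic factors.

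## 1 Introduction

In federated learning and recommendation, a typical user supplies too few samples to fit a personal model. If users fall into subgroups, data can be shared within each subgroup, even though memberships are hidden.

Kong et al. [KSS+20] showed how to do this for Gaussian linear regression. Many small batches locate a low-dimensional subspace, and a few medium batches locate the regression vector inside it. Jain et al. [JSK+23] extended this approach to heavy-tailed data, to subgroups with different inputs, and to other subgroups with arbitrary outputs.

Their main theorem assumes that the noise is independent of the input. Discrete outputs, such as ratings or counts, rarely behave this way. A remark in Section 2.3 of [JSK+23] says that the method extends to batches with the right input second moment, the right conditional mean, and conditional squared error at most $\sigma^2$. It gives no separate rates. For a single population this relaxation is free, since least squares has the same rate under both assumptions. We show that with heterogeneous batches it doubles the exponent of $1/\epsilon$.

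### 1.1 Our Results

Let $m$ be the total number of samples that the target subgroup contributes to medium batches. The case of interest is $m\ll d/\epsilon^2$, where those samples do not suffice on their own.

**Theorem 1 (Informal).** *Let $k\ge3$, and let the target's noise have conditional mean zero and conditional variance at most $\sigma^2$. For error $\epsilon\sigma$ from small batches of size $2\le n\le 2/\epsilon^2$,*
$$\tilde\Theta\Big(\frac{d}{\alpha^2n^4\epsilon^8}\Big)$$
*small batches are necessary and sufficient. The algorithm uses $m=\tilde O(\min\{k,1/(\alpha\epsilon^4)\}/\epsilon^2)$. For $n=2$ this value of $m$ is necessary even with infinitely many small batches.*

The table compares the requirements for pairs ($n=2$) in high dimension, omitting logarithms.

| Noise of the target | Pairs | Medium samples $m$ |
|---|---|---|
| Independent and symmetric (upper bounds of [JSK+23]) | $d/(\alpha^2\epsilon^4)$ | $\min\{k,1/(\alpha\epsilon^2)\}/\epsilon^2$ |
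| Bounded conditional variance (tight) | $d/(\alpha^2\epsilon^8)$ | $\min\{k,1/(\alpha\epsilon^4)\}/\epsilon^2$ |
| Bounded conditional $q$-th moment, $k=\infty$ (tight) | $d/(\alpha^2\epsilon^{4q/(q-1)})$ | $\epsilon^{-\max\{4,\,3q/(q-1)\}}/\alpha$ |

We also show that the number of pairs in the first row is optimal. In the last row, four moments restore the medium-sample bound of [JSK+23], but no finite number of moments restores their number of pairs.

### 1.2 Comparison to Prior Work

The algorithms of [KSS+20, KSKO20, JSK+23] are analyzed for noise independent of the input, as are the list-decoding algorithms for batches in [DJKS23, DKK+25]. The closest statistical lower bounds we know have order $(d/N)^{1/4}$. They concern two-component mixed regression [CYC14] and Gaussian location mixtures [DWYZ23]. Our lower bound for independent noise adapts their sign-symmetry argument. We know of no earlier bound with exponent $1/8$ for this problem.

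**What is new.** The rates of [JSK+23] do not carry over to the setting of their remark, for any algorithm. For example, take $k=3$, constant $\alpha$, and $\epsilon=d^{-1/4}$. Their sample budget then leaves error $\tilde\Omega(\sqrt\epsilon\,\sigma)$. This does not contradict their main theorem, which assumes independence. The loss persists for batches of size four, so the differencing trick of their Appendix J does not avoid it. It also persists when every subgroup is linear and obeys the same variance bound.

### 1.3 Techniques and Organization

In our example, the target's regression vector is encoded in rare outputs of size about $\sigma/\epsilon$. These occur with probability $\epsilon^2$. A mirror-image subgroup cancels the information in any batch with only one such output. Batches with two are rarer still, and a third subgroup produces many uninformative batches that resemble them.

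The algorithms use the framework of [JSK+23]: gradient descent, truncated residuals, a subspace from small batches, and a test on medium batches. The pair matrix and the inner-product test originate in [KSS+20]. The difficulty is that residuals must now be truncated at $\sigma/\epsilon$, so other subgroups can have much larger variance than the target. We modify both steps to remove the cost of that variance.

Section 2 states the results. Section 3 describes the hard instances and Section 4 the algorithms. Full proofs are in the appendices.

## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

There are at most $k\le\infty$ distributions $\mathcal D_0,\mathcal D_1,\dots$ over $(x,y)\in\mathbb R^d\times\mathbb R$, with weights $p_i$. The target is $\mathcal D_0$, and $p_0\ge\alpha$.

Each of $N$ independent *small batches* picks an index $i$ with probability $p_i$ and contains $n$ i.i.d. samples from $\mathcal D_i$.

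There is also a collection $B_m$ of independent *medium batches*. Each contains $n_m$ i.i.d. samples from one of the $\mathcal D_i$, assigned arbitrarily in advance. One of them, the *reference batch* $b^*$, is known to come from $\mathcal D_0$. The medium batches from $\mathcal D_0$, including $b^*$, hold $m$ samples in total.

In [JSK+23], the target supplies at least an $\alpha$ fraction of the small batches. Our lower bounds transfer to that convention by using weight $2\alpha$ and a Chernoff bound.

### 2.2 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb E_i$ for expectation under $\mathcal D_i$.

In upper bounds, constants may depend on $C,C_1,C_2$ below. The symbols $\tilde O$ and $\tilde\Omega$ also hide polylogarithmic factors in $d$, $|B_m|$, $M/(\epsilon\sigma)$ and $1/\delta$, where $\delta$ is the failure probability.

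### 2.3 Data Distributions

Fix constants $C\ge3$ and $C_1,C_2\ge1$, and let $q\in[2,\infty]$. The input assumptions are those of [JSK+23].

1. **All inputs.** Under every $\mathcal D_i$, $\|x\|\le C_2\sqrt d$ and $\Sigma_i:=\mathbb E_i[xx^\top]\preceq C_1I$.
2. **Target inputs.** $\Sigma_0\succeq I$, and $\mathbb E_0(u\cdot x)^4\le C\big(\mathbb E_0(u\cdot x)^2\big)^2$ for all $u$.
3. **Target outputs.** $y=w_0\cdot x+\eta$, where $\mathbb E_0[\eta\mid x]=0$ and $\mathbb E_0[|\eta|^q\mid x]\le\sigma^q$. For $q=\infty$ this means $|\eta|\le\sigma$.

Outputs of the other subgroups are arbitrary. Algorithms know the parameters and a bound $M\ge\max\{\|w_0\|,\sigma\}$.

### 2.4 Main Results

Throughout, $d\ge128$, $k\ge3$, $\alpha\le1/4$ and $\epsilon\in(0,1]$. We call accuracy $\epsilon$ *unattainable* if every estimator $\hat w$, on some instance, satisfies
$$\Pr\Big[\|\hat w-w_0\|\ge c\,\epsilon\sigma/\sqrt{\log d}\Big]\ge 1/3,$$
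where $c>0$ is an absolute constant.

#### 2.4.1 Bounded conditional variance

Let $\ell=\min\{d,k,1/(\alpha\epsilon^4)\}$.

**Theorem 2.** *Let $q=2$. Accuracy $\epsilon$ is unattainable in each of the following cases.*

*(a) $2\le n\le2/\epsilon^2$, $\ N\le d/(\alpha^2n^4\epsilon^8)$, and $m\le d/\epsilon^2$.*

*(b) $n=2$ and $m\le\ell/\epsilon^2$, even if the exact law of a pair is known.*

**Theorem 3.** *Let $q=2$ and $2\le n\le2/\epsilon^2$. Suppose*
$$N=\tilde\Omega\Big(\frac d{\alpha^2n^4\epsilon^8}\Big),\qquad n_m=\tilde\Omega\Big(\frac{\sqrt\ell}{\epsilon^2}\Big),\qquad m=\tilde\Omega\Big(\frac{\ell}{\epsilon^2}\Big).$$
*Then a polynomial-time algorithm returns $\hat w$ with $\|\hat w-w_0\|\le\epsilon\sigma$, with probability at least $1-\delta$.*

#### 2.4.2 Higher moments

Let $\mathcal A$ be the set of powers of two in $[1,\epsilon^{-1/(q-1)}]$. For $q=\infty$ it is $\{1\}$, and all powers of $1$ are read as $1$. Define
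$$m^\star(N)=\max_{a\in\mathcal A}\frac{a^{2-q}\,\ell_a}{\epsilon^2},\qquad 
\ell_a=\begin{cases}\min\{d,\ k,\ a^2/(\alpha\epsilon^2)\}&\text{if }N\ge da^4/(\alpha^2\epsilon^4),\\ d&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Let $n=2$, $q\in[2,\infty]$ and $N\ge0$.*

*(a) With $N$ pairs and $m\le m^\star(N)$, accuracy $\epsilon$ is unattainable.*

*(b) With $\tilde O(N)$ pairs and a reference batch of size $\tilde O(m^\star(N))$, a polynomial-time algorithm has error at most $\epsilon\sigma$ with probability at least $1-\delta$.*

The parameter $a$ is the size of a residual in units of $\sigma$. Pairs reduce the dimension of the part of the problem at scale $a$ only once $N$ reaches $da^4/(\alpha^2\epsilon^4)$. The last row of the table follows by taking $N$ above all these thresholds and maximizing $a^{4-q}/(\alpha\epsilon^4)$.

#### 2.4.3 Restricted instances

**Proposition 5.** *Let $n=2$ and $m\le d/\epsilon^2$.*

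*(a) If $N\le d/(\alpha^2\epsilon^4)$, accuracy $\epsilon$ is unattainable even with three linear subgroups and independent Gaussian noise.*

*(b) Let $q=2$ and $J=\lceil8\log(1/(\alpha\epsilon^4))\rceil$, and suppose $d\ge2J$ and $k\ge2J+2$. If $N\le d/(\alpha^2\epsilon^8)$, accuracy $\epsilon$ is unattainable even when all subgroups share one input distribution and satisfy Assumptions 1–3 with the same $\sigma$.*

## 3 Hard Instances

**Inputs.** Let $x\in\{\pm1\}^d$ have 4-wise independent uniform coordinates and support size at most $16d^4$. The standard construction evaluates a random polynomial of degree at most three over a binary field of size in $[d,2d)$ and keeps one bit of each value. Then
$$\mathbb E xx^\top=I,\qquad \|x\|=\sqrt d,\qquad \mathbb E(u\cdot x)^4\le3\|u\|^4.$$

**Outputs.** Fix a real $a\in[1,\epsilon^{-1/(q-1)}]$. Let $\beta\in(0,1]$, and let $\theta$ satisfy $|\theta\cdot x|\le1$ on the support of $x$. Define $D(\beta,\theta)$ by
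$$\Pr[y=0\mid x]=1-\beta,\qquad\Pr[y=\pm a\mid x]=\tfrac\beta2(1\pm\theta\cdot x).$$
The conditional mean $\mathbb E[y\mid x]=\beta a\,\theta\cdot x$ is exactly linear. The law is also affine in $\theta$:
$$D(\beta,\theta)=D(\beta,0)+\beta G_\theta,\tag{1}$$
where $G_\theta$ is the signed measure with density $\operatorname{sgn}(y)\,\theta\cdot x$ with respect to $D(1,0)$.

**The target.** By rescaling we may take $\sigma=2$. Set
$$c_0=\frac1{100},\quad L=\sqrt{2\log(64d^5)},\quad\pi=a^{-q},\quad\rho=\frac{c_0\epsilon a^{q-1}}L,\quad\gamma=\pi\rho=\frac{c_0\epsilon}{La}.$$
Note that $\rho\le c_0/L$. For a unit vector $v$ with $|v\cdot x|\le L$ on the support, the target is $D(\pi,\rho v)$. Its regression vector is
$$w_v=c_0\epsilon v/L.$$

Given $x$, the $L_q$ norm of $y$ is $a\pi^{1/q}=1$. Hence that of $\eta=y-\mathbb E[y\mid x]$ is at most $2$, and Assumption 3 holds. For $q=2$, the conditional variance lies in $[1-\epsilon^2,1]$. The difficulty therefore comes from skewness that depends on $x$, and not from uneven variance.

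**Hiding from finitely many small batches.** We add the mirror image $D(\pi,-\rho v)$ and a background $D(1/n,0)$. For $n=2$, the only part of the law of a pair that depends on $v$ is $2\alpha\gamma^2G_v^{\otimes2}$. A pair therefore carries $O(\alpha^2\gamma^4)$ information about $v$. At $a=1/\epsilon$ this is $O(\alpha^2\epsilon^8)$.

**Hiding from infinitely many pairs.** We complete $v$ to an orthonormal basis of a fixed subspace, and add a mirrored pair of subgroups for each new basis vector. With suitable weights, the law of a pair does not depend on the basis. The added subgroups always emit large outputs, so each needs a weight of only about $\alpha\gamma^2$, up to a logarithm. This leaves room for about $1/(\alpha\gamma^2)$ directions.

Appendix B gives the proofs.

## 4 Algorithms for Recovering the Regression Vector

Both algorithms have the same outer loop.

> **Algorithm 1.** Set $w=0$ and $t=M$. While $t>\epsilon\sigma$:
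> 1. From fresh data, compute an estimate $\hat g$ of $g=\Sigma_0(w-w_0)$.
> 2. Set $w\leftarrow w-\hat g/C_1$ and $t\leftarrow(1-\frac1{2C_1})t$.
>
> Return $w$.

Suppose $\|w-w_0\|\le t$ and
$$\|\hat g-g\|\le t/2.\tag{2}$$
Then the next error is at most $(1-1/C_1)t+t/(2C_1)$, which is the next value of $t$. So it suffices to ensure (2) in each of $R=O(\log(2M/(\epsilon\sigma)))$ rounds. For fresh data, we split the collection of small batches into $R$ parts, and we split each medium batch into $R$ parts.

Within a round, write
$$s=\max\{t,\sigma\},\qquad\bar\epsilon=t/s\in[\epsilon,1],\qquad\xi=w\cdot x-y,$$
so that $g=\mathbb E_0[\xi x]$.

**Truncation.** Discarding residuals above a constant multiple of $s\bar\epsilon^{-1/(q-1)}$ changes the gradient by at most $t/8$ (Appendix C).

**Subspace estimation.** For Theorem 3, we average truncated gradients within each half of a small batch. We split $\mathbb R^d$ into blocks on which the mixture has roughly constant variance, and we truncate norms separately in each block. A block with large variance has small dimension, so its truncation radius can be small. The two effects cancel (Appendix D).

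**Pooling medium batches.** We compare each medium batch with $b^*$ using the absolute value of an inner product. An anti-concentration argument shows that this rejects subgroups with the wrong mean, without any bound on their covariance (Appendix E).

**Separating scales.** For Theorem 4, we split residuals into dyadic bands and find one subspace per band. Higher bands need larger subspaces, but the target has less mass in them. Balancing these gives $m^\star$ (Appendix F).

## 5 Conclusion

The number of pairs in [JSK+23] is optimal in their model, and it depends on independence of the noise in an essential way. Under a conditional variance bound alone, the exponent of the error falls from $1/4$ to $1/8$.

Three questions remain. We have not shown that the medium batch size $\sqrt\ell/\epsilon^2$ is necessary for efficient algorithms. Our sharp bound on $m$ covers pairs and input-dependent noise, and we have not settled it for $n>2$ or for independent noise. Finally, our examples need at least three subgroups, and the case $k=2$ may have a better rate.

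## A Other Related Work

**Heavy tails.** Encoding a mean in rare large values is a standard lower-bound device [DLLO16]. Under local privacy it leads to exponents that depend on the number of moments [DJW18]. Here the other subgroups play a role similar to that of privacy noise. The heteroskedastic model of [CS26] is different from ours: it has one regression vector and Gaussian noise whose variance changes between samples.

**Mixtures.** Carpentier and Verzelen [CV26] use an orthonormal basis with both signs to hide Gaussian means from second moments, and prove low-degree lower bounds. Lemma 8 uses the same configuration. Because our family is affine, it hides the entire law of a pair. Identifiability of general mixtures from grouped samples is studied in [VS19].

## B Proofs of the Lower Bounds

In every instance, all medium batches come from the target. Since $\mathrm{KL}\le\chi^2$, each medium sample contributes
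$$\mathrm{KL}\big(D(\pi,\rho v)\,\|\,D(\pi,0)\big)\le\pi\rho^2\le c_0^2\epsilon^2a^{q-2}.\tag{3}$$

### B.1 A packing

Let $128\le\ell'\le d$, and let $r$ be the largest power of two not exceeding $\ell'/2$. Then $r\ge64$ and $r>\ell'/4$.

Let $h_1,\dots,h_r$ be the rows of a Hadamard matrix, with $h_1$ the all-ones row. For $v\in\{\pm r^{-1/2}\}^r$, let $v^{(j)}$ be the coordinatewise product of $v$ and $h_j$. These vectors form an orthonormal basis of $\mathbb R^r$ with $v^{(1)}=v$. We embed $\mathbb R^r$ as the first $r$ coordinates of $\mathbb R^d$.

**Lemma 6.** *There is a set $\mathcal V$ of such vectors with the following properties.*

1. *$|v^{(j)}\cdot x|\le L$ for all $v\in\mathcal V$, all $j$, and all $x$ in the support.*
2. *Suppose the data have law $\mathbb P_v$, and some law $\mathbb Q$ has $\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le\ell'/160$ for all $v\in\mathcal V$. Then every estimator has $\|\hat w-w_v\|\ge c_0\epsilon/(2L)$ with probability at least $1/2$, for some $v\in\mathcal V$.*

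*Proof.* By Hoeffding's inequality, a uniform $v$ violates the bound in property 1 with probability at most $d\cdot16d^4\cdot2e^{-L^2/2}=1/2$.

A Hamming ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of the cube. Greedy selection therefore gives at least $\frac12e^{r/8}\ge e^{r/10}$ vectors that satisfy property 1 and have pairwise Euclidean distance at least $1$.

An estimate with error below $c_0\epsilon/(2L)$ identifies $v$. For uniform $v\in\mathcal V$, the mutual information between $v$ and the data is at most $\ell'/160\le r/40$. By Fano's inequality, identification succeeds with probability at most $(r/40+\log2)/(r/10)<1/2$. ∎

### B.2 Three subgroups

**Lemma 7.** *Suppose $2\le n\le2a^q$, $\ N\le16da^4/(\alpha^2n^4\epsilon^4)$, and $m\le da^{2-q}/\epsilon^2$. Then accuracy $\epsilon$ is unattainable.*

*Proof.* Take $\mathcal V$ from Lemma 6 with $\ell'=d$. Give weight $\alpha$ to each of $D(\pi,\pm\rho v)$, and weight $1-2\alpha$ to $B=D(1/n,0)$. Let $P_v$ be the law of a small batch, and let
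$$Q=2\alpha D(\pi,0)^{\otimes n}+(1-2\alpha)B^{\otimes n}\ \ge\ \tfrac12B^{\otimes n}.$$

With respect to $B$, the density of $D(\pi,\pm\rho v)$ is $f_0\pm f_1$. Here $f_0$ is the density of $D(\pi,0)$, and $f_1=n\gamma\operatorname{sgn}(y)\,v\cdot x$. The function $f_0$ depends only on $|y|$, and $|\pi-1/n|\le1/n$. Therefore
$$\mathbb E_Bf_0f_1=0,\qquad\mathbb E_Bf_1^2=n\gamma^2,\qquad\mathbb E_Bf_0^2=1+\frac{(\pi-1/n)^2}{\frac1n(1-\frac1n)}\le1+\frac2n.$$

Expand the two product densities. Terms with an odd number of factors $f_1$ cancel. So, with respect to $B^{\otimes n}$, the signed measure $P_v-Q$ has density
$$2\alpha\sum_{\substack{S\subseteq[n]\\|S|\ge2\text{ even}}}\ \prod_{j\in S}f_1(x_j,y_j)\prod_{j\notin S}f_0(x_j,y_j).$$
The summands are orthogonal, and $n\gamma=n\pi\rho\le2\rho\le1$. Hence
$$\chi^2(P_v\|Q)\le8\alpha^2\Big(1+\frac2n\Big)^n\sum_{j\ge2\text{ even}}\binom nj(n\gamma^2)^j\le8e^2\alpha^2\big(\cosh(n^2\gamma^2)-1\big)\le60\alpha^2n^4\gamma^4.$$

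Use $\gamma\le c_0\epsilon/a$ and (3). The divergence of all the data from $Q^{\otimes N}\otimes D(\pi,0)^{\otimes m}$ is at most $960c_0^4d+c_0^2d\le d/160$. Lemma 6 completes the proof. ∎

### B.3 Infinitely many pairs

**Lemma 8.** *Let $n=2$ and $\ell'=\min\{d,k,a^2/(\alpha\epsilon^2)\}$. If $m\le\ell'a^{2-q}/\epsilon^2$, then accuracy $\epsilon$ is unattainable, even if the law of a pair is known.*

*Proof.* First suppose $\ell'\ge128$, and take $r$ and $\mathcal V$ from Lemma 6. Define $\rho'>0$ by
$$\frac{1-2\alpha}{r-1}\,\rho'^2=2\alpha\gamma^2.$$
Then $\rho'^2\le4\alpha\gamma^2r\le1/L^2$, so the distributions $D(1,\pm\rho'v^{(j)})$ are well defined.

Use the following $2r\le k$ subgroups:

- $D(\pi,\pm\rho v)$, each with weight $\alpha$;
- $D(1,\pm\rho'v^{(j)})$ for $2\le j\le r$, each with weight $(1-2\alpha)/(2(r-1))$.

By (1), the law of a pair is
$$2\alpha D(\pi,0)^{\otimes2}+(1-2\alpha)D(1,0)^{\otimes2}+2\alpha\gamma^2\sum_{j=1}^rG_{v^{(j)}}^{\otimes2}.$$
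This does not depend on $v$, because $\sum_j(v^{(j)}\cdot x)(v^{(j)}\cdot x')=\sum_{i\le r}x_ix_i'$. By (3), the medium samples contribute divergence at most $c_0^2\ell'\le\ell'/160$. Lemma 6 applies.

Now suppose $\ell'<128$. Use the equal mixture of $D(\pi,\pm\rho e_1)$, where $e_1$ is the first coordinate vector, and let either one be the target. The law of a pair is the same in both cases. By (3) and Pinsker's inequality, the two laws of the medium samples are within total variation distance $2\sqrt{128c_0^2/2}=0.16$. So for one of the two targets, the error is at least $c_0\epsilon/L$ with probability at least $0.42$. ∎

**Proof of Theorem 2.** Apply Lemmas 7 and 8 with $q=2$ and $a=1/\epsilon$. ∎

**Proof of Theorem 4(a).** Let $a$ attain the maximum defining $m^\star(N)$. If $N<da^4/(\alpha^2\epsilon^4)$, apply Lemma 7 with $n=2$. Otherwise apply Lemma 8. ∎

### B.4 Proof of Proposition 5

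Take $\mathcal V$ from Lemma 6 with $\ell'=d$.

**(a)** Use regression vectors $w_v,-w_v,0$ with weights $\alpha,\alpha,1-2\alpha$, and independent $\mathcal N(0,1)$ noise. Let $P_v$ be the law of a pair, and let $Q$ be the law of a pair from the third subgroup.

Put $Z=(w_v\cdot x)^2+(w_v\cdot x')^2\le1$. Integrating the Gaussian likelihood ratios over the outputs gives
$$\chi^2(P_v\|Q)=4\alpha^2\,\mathbb E[\cosh Z-1]\le4\alpha^2\,\mathbb EZ^2\le32\alpha^2\|w_v\|^4.$$
A medium sample has divergence $\|w_v\|^2/2$ from the third subgroup. The total is at most $32c_0^4d+c_0^2d\le d/160$, and Lemma 6 applies.

**(b)** Take $a=1/\epsilon$, so that $\pi=\epsilon^2$ and $\gamma\le c_0\epsilon^2$. Replace the last $J$ coordinates of $x$ by fresh independent signs. This preserves 4-wise independence. It does not affect $v\cdot x$, since $r\le d/2\le d-J$.

Keep the two subgroups $D(\pi,\pm\rho v)$, each with weight $\alpha$. Split the remaining weight equally among the $2J$ noiseless models $y=\pm ax_j$, where $j$ ranges over the last $J$ coordinates. Every subgroup satisfies Assumptions 1–3.

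By (1), the law of a pair is $P_v=Q+2\alpha\gamma^2G_v^{\otimes2}$, where $Q$ does not depend on $v$. On pairs with two nonzero outputs, the density of $Q$ with respect to $D(1,0)^{\otimes2}$ is
$$2\alpha\pi^2+(1-2\alpha)\big(1+\operatorname{sgn}(yy')Z\big),\qquad Z=\frac1J\sum_{j>d-J}x_jx_j'.$$
This density is at least $1/4$ when $|Z|\le1/2$, and it is always at least $2\alpha\pi^2$. Also $\Pr[|Z|>1/2]\le2e^{-J/8}\le2\alpha\pi^2$, and $Z$ is independent of $(v\cdot x,v\cdot x')$. Therefore
$$\chi^2(P_v\|Q)\le4\alpha^2\gamma^4(4+1)=20\alpha^2\gamma^4.$$
With (3), the total divergence is at most $20c_0^4d+c_0^2d\le d/160$. Lemma 6 applies. ∎

## C Properties of Truncation

**Lemma 9.** *Suppose $\|w-w_0\|\le t$. There is a constant $K\ge8$ such that the following hold for every unit vector $u$.*

1. *$\mathbb E_0[\xi^2(u\cdot x)^2]=O(s^2)$.*
2. *If $1\le a\le\bar\epsilon^{-1/(q-1)}$, then $\mathbb E_0[\mathbf 1(|\xi|>Kas/2)(u\cdot x)^2]=O(a^{-q})$.*
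3. *If $\kappa\ge\frac K2s\bar\epsilon^{-1/(q-1)}$, then $\|\mathbb E_0[\xi\mathbf 1(|\xi|\le\kappa)x]-g\|\le t/8$.*

*Proof.* Put $\Delta=w-w_0$, so that $\xi=\Delta\cdot x-\eta$. Cauchy–Schwarz and Assumptions 1–2 give
$$\mathbb E_0(\Delta\cdot x)^2(u\cdot x)^2=O(t^2),\qquad\mathbb E_0(\Delta\cdot x)^2|u\cdot x|=O(t^2).$$
Item 1 follows, since $\mathbb E_0[\eta^2\mid x]\le\sigma^2$.

For any $\kappa>0$, considering the larger of $|\eta|$ and $|\Delta\cdot x|$ shows that
$$\mathbf 1(|\xi|>\kappa)\le\mathbf 1(|\eta|>\kappa/2)+4(\Delta\cdot x)^2/\kappa^2,$$
$$|\xi|\mathbf 1(|\xi|>\kappa)\le2|\eta|\mathbf 1(|\eta|>\kappa/2)+4(\Delta\cdot x)^2/\kappa.$$
We bound the noise terms by Markov's inequality conditionally on $x$. For $q=\infty$ they vanish at the thresholds used here.

The first inequality bounds the quantity in item 2 by $C_1(4/(Ka))^q+O(\bar\epsilon^2/a^2)$. This is $O(a^{-q})$ because $\bar\epsilon^2\le a^{2-2q}$.

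The second bounds the bias in item 3 by
$$O\big(\sigma(2\sigma/\kappa)^{q-1}+t^2/\kappa\big)=O(\sigma\bar\epsilon/K+t/K)=O(t/K).$$
This is at most $t/8$ for large $K$. ∎

**Lemma 10.** *Let $z$ lie in a subspace of dimension at most $d'$, and suppose $\mathbb Ezz^\top\preceq V_0I$. Replacing $z$ by zero whenever $\|z\|>V_0\sqrt{d'}/\omega$ changes its mean by at most $\omega$.*

*Proof.* By Markov's inequality, the replacement has probability at most $\omega^2/V_0$. Apply Cauchy–Schwarz in each unit direction. ∎

## D Subspace Estimation

Let $\delta'$ be the failure probability of one subroutine call, and put $\Lambda=\log(2d|B_m|/\delta')$. We use two consequences of [Tro12] for an average of $N$ i.i.d. $d\times d$ matrices $Z$ with $\|Z\|\le b$. Each holds with probability at least $1-\delta'$.

- **Matrix Bernstein.** If $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$, the average is within $O(\sqrt{v\Lambda/N}+b\Lambda/N)$ of $\mathbb EZ$.
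- **Matrix Chernoff.** If $Z\succeq0$, $\mathbb EZ=I$ and $N\ge8b\Lambda$, the average is $\succeq I/2$.

In this section, a *vector pair* $(z,z')$ is drawn by choosing subgroup $i$ with probability $p_i$ and taking two i.i.d. vectors from it. Their mean is $\mu_i$, and $\mathbb E$ denotes expectation under the mixture.

The first lemma is the subspace step of [KSS+20, JSK+23], in the form we need.

**Lemma 11.** *Suppose $\|z\|\le U$, $\ \mathbb Ezz^\top\preceq VI$ with $V\ge1$, and $\|\mu_i\|^2\le H$ for all $i$. Let $\omega\in(0,1]$. From $O(\Lambda VU^2/(\alpha^2\omega^4))$ vector pairs we can compute a projection $P$ that, with probability at least $1-\delta'$, satisfies*
$$\operatorname{rank}P\le\min\{k,3H/(\alpha\omega^2)\},\qquad\|(I-P)\mu_0\|\le\omega.$$

*Proof.* Let $A=\sum_ip_i\mu_i\mu_i^\top$ and $\lambda=\alpha\omega^2/3$. Let $\hat A$ be the symmetrized average of $zz'^\top$. Matrix Bernstein with $b=U^2$ and $v=VU^2$ gives $\|\hat A-A\|\le\lambda$.

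Let $P$ project onto the eigenvectors of $\hat A$ with eigenvalue above $2\lambda$. By Weyl's inequality, its rank is at most the number of eigenvalues of $A$ above $\lambda$, which is at most $\min\{k,H/\lambda\}$. For a unit vector $u\in\ker P$, we have $\alpha(u\cdot\mu_0)^2\le u^\top Au\le3\lambda=\alpha\omega^2$. ∎

In the next lemma, the number of pairs depends only on the variance of the target.

**Lemma 12.** *Fix a constant $\omega\in(0,1)$. Suppose $\mathbb E_0zz^\top\preceq V_0I$ with $V_0\ge1$, and $\mathbb E_izz^\top\preceq HI$ for all $i$. From $\tilde O(dV_0^4/\alpha^2)$ vector pairs we can compute a projection $P$ that, with probability $1-O(\delta'\log d)$, satisfies*
$$\operatorname{rank}P=\tilde O(\min\{k,H/\alpha\}),\qquad\|(I-P)\mu_0\|\le3\omega.$$

*Proof.* Put $b=V_0^2/\omega^2$ and $\tilde z=z\mathbf 1(\|z\|^2\le bd)$. By Lemma 10, $\|\mathbb E_0\tilde z-\mu_0\|\le\omega$.

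*Blocks.* Let $S=\mathbb E\tilde z\tilde z^\top+bI$. Let $\hat S$ be its empirical version, computed from the first vector in half of the pairs. The matrices $S^{-1/2}(\tilde z\tilde z^\top+bI)S^{-1/2}$ have mean $I$ and norm at most $d+1$. Matrix Chernoff gives $S\preceq2\hat S$.

The eigenvalues of $\hat S$ lie in $[b,(d+1)b]$, and its trace is at most $2bd$. Let $\Pi_j$ project onto its eigenvectors with eigenvalue in $[2^jb,2^{j+1}b)$. There are $J=O(\log d)$ nonempty blocks, and block $j$ has dimension $d_j\le2d/2^j$.

*Truncation within a block.* On the remaining pairs, set
$$U_j^2=bJd_j,\qquad z_j=\Pi_j\tilde z\;\mathbf 1(\|\Pi_j\tilde z\|\le U_j).$$
By Lemma 10, $\|\mathbb E_0z_j-\Pi_j\mathbb E_0\tilde z\|\le\omega/\sqrt J$. Under the mixture,
$$\mathbb Ez_jz_j^\top\preceq\Pi_jS\Pi_j\preceq V_jI,\qquad V_j=2^{j+2}b.$$
The scale of the block now cancels:
$$V_jU_j^2\le8Jdb^2=O(JdV_0^4).$$
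Projection and truncation preserve the bound $HI$ on second moments, so $\|\mathbb E_iz_j\|^2\le H$ for all $i$.

*Combining blocks.* Apply Lemma 11 in each block with accuracy $\omega/\sqrt J$, and let $P$ be the sum of the resulting projections. The sample and rank bounds follow. The blocks are orthogonal, so the block truncations contribute total error at most $\omega$, and so do the projections. Adding the first truncation gives $3\omega$. ∎

## E Pooling Medium Batches

**Lemma 13.** *Fix constants $B\ge1$ and $\omega\in(0,1)$. Suppose every subgroup emits vectors in $\mathbb R^{\ell'}$ of norm at most $B\sqrt{\ell'}$, and the target has covariance $\preceq B^2I$. Suppose the medium batches have a common size $\Omega(\Lambda\sqrt{\ell'})$, and those from the target hold $\Omega(\Lambda\ell')$ vectors in total. Then the target's mean can be estimated within $2\omega$ with probability at least $1-2\delta'$.*

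*Proof.* Let $T=\lceil K'\sqrt{\ell'}\rceil$ for a large constant $K'$. To test a batch, take vectors $z_1,\dots,z_T$ from it and $z_1^*,\dots,z_T^*$ from $b^*$. Put
$$X_j=(z_j-z_j^*)/T,\qquad Y=\sum_jX_j,\qquad W=\mathbb EYY^\top,\qquad F=\|W\|_F.$$
Let $Y'$ be an independent copy of $Y$, and let $\zeta=Y\cdot Y'$. Then $\mathbb E\zeta^2=F^2$.

For large $K'$, we have $\|X_j\|\le2B/K'\le\omega$. Since the $X_j$ are i.i.d., we also have $\sum_j\mathbb EX_jX_j^\top\preceq W$.

*Batches with a distant mean.* Suppose $\|\mathbb EY\|>\omega$. Then $F\ge\|W\|\ge\omega^2$. We show that $\mathbb E\zeta^4\lesssim F^4$, where $\lesssim$ hides an absolute constant.

For independent Euclidean vectors $Z_j$, centering and expanding the fourth power gives Rosenthal's inequality:
$$\mathbb E\Big\|\sum_jZ_j\Big\|^4\lesssim\Big(\mathbb E\Big\|\sum_jZ_j\Big\|^2\Big)^2+\sum_j\mathbb E\|Z_j\|^4.\tag{4}$$
Hence, for any fixed matrix $G$,
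$$\mathbb E\|GY'\|^4\lesssim(\operatorname{tr}GWG^\top)^2+\omega^2\|G\|^2\operatorname{tr}GWG^\top.\tag{5}$$
Applying (4) to the scalars $X_j\cdot Y'$, conditionally on $Y'$, gives
$$\mathbb E\zeta^4\lesssim\mathbb E\|W^{1/2}Y'\|^4+\sum_j\mathbb E(X_j\cdot Y')^4.$$

By (5) with $G=W^{1/2}$, the first term is $\lesssim F^4+\omega^2F^3\le2F^4$. By (5) with $G=X_j^\top$, conditionally on $X_j$, the second term is
$$\lesssim(F\omega^2+\omega^4)\sum_j\mathbb E[X_j^\top WX_j]\le2F^2\operatorname{tr}W^2=2F^4.$$
The Paley–Zygmund inequality now gives an absolute constant $p^*>0$ such that
$$\Pr[|\zeta|\ge\omega^2/2]\ge\Pr[\zeta^2\ge F^2/4]\ge p^*.$$

*Batches from the target.* Here $\mathbb EY=0$ and $W\preceq2B^2I/T$, so $F\le2B^2/K'$. For large $K'$, Markov's inequality gives $\Pr[|\zeta|\ge\omega^2/2]\le p^*/2$.

*The estimate.* For each batch other than $b^*$, compute $\Theta(\Lambda)$ independent copies of $\zeta$ from its first half and the first half of $b^*$. Keep the batch if fewer than a $3p^*/4$ fraction have $|\zeta|\ge\omega^2/2$. Also keep $b^*$.

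By Hoeffding's inequality and a union bound, with probability $1-\delta'$ all target batches are kept, and every kept batch has mean within $\omega$ of the target's.

Average the second halves of the kept batches. Conditionally on the tests, these are $n'=\Omega(\Lambda\ell')$ independent vectors of norm at most $B\sqrt{\ell'}$. By the bounded differences inequality, with probability $1-\delta'$ their average is within
$$B\sqrt{\ell'/n'}\,\big(1+\sqrt{2\Lambda}\big)\le\omega$$
of its expectation. That expectation is within $\omega$ of the target's mean. ∎

## F Final Estimation Guarantees

It remains to prove (2) in one round, conditionally on earlier rounds. There are polylogarithmically many subroutine calls in total, and we choose $\delta'$ so that their failure probabilities sum to at most $\delta$. Each subroutine computes only averages, medians and eigendecompositions, so the running time is polynomial.

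### F.1 Proof of Theorem 3

Let $\omega=1/16$, $\ \kappa=Ks/\bar\epsilon$, and $\psi=\xi\mathbf 1(|\xi|\le\kappa)x$. Put $\mu_0=\mathbb E_0\psi/t$. By Lemma 9,
$$\|t\mu_0-g\|\le t/8,$$
and hence $\|\mu_0\|=O(1)$.

Let $z$ be the average of $\psi/t$ over $h\le\bar\epsilon^{-2}$ samples from one batch. Item 1 of Lemma 9 for the target, and Jensen's inequality for every subgroup, give
$$\mathbb E_0zz^\top\preceq O\Big(\frac1{h\bar\epsilon^2}\Big)I,\qquad\mathbb E_izz^\top\preceq\frac{C_1\kappa^2}{t^2}I\preceq O(\epsilon^{-4})I.\tag{6}$$

*Small batches.* Take $h=\min\{\lfloor n/2\rfloor,\lfloor\bar\epsilon^{-2}\rfloor\}$, so that each small batch yields a vector pair. Since $n\le2/\epsilon^2$, we have $h\bar\epsilon^2\ge n\epsilon^2/4$.

By (6), Lemma 12 applies with $V_0=O(1/(n\epsilon^2))$ and $H=O(\epsilon^{-4})$. It uses $\tilde O(d/(\alpha^2n^4\epsilon^8))$ batches. It returns $P$ with $\|(I-P)\mu_0\|\le3\omega$ and rank at most some integer $1\le\ell'=\tilde O(\ell)$.

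*Medium batches.* Split each medium batch into groups of $h=\lfloor\bar\epsilon^{-2}\rfloor$ samples, and form $z$ from each group. By (6), the target now has second moment $\preceq V_0I$ for a constant $V_0\ge1$. Replace $z$ by
$$Pz\;\mathbf 1\big(\|Pz\|\le V_0\sqrt{\ell'}/\omega\big).$$
By Lemma 10, the target's new mean is within $\omega$ of $P\mu_0$.

Since $h\le\epsilon^{-2}$, the assumptions on $n_m$ and $m$ let us apply Lemma 13 with $B=V_0/\omega$. Its output $\hat\mu$ satisfies $\|\hat\mu-\mu_0\|\le2\omega+\omega+3\omega=3/8$. Thus $\hat g=t\hat\mu$ has error at most $3t/8+t/8$, which is (2). ∎

### F.2 Proof of Theorem 4(b)

Let $a$ range over the powers of two in $[1,\bar\epsilon^{-1/(q-1)}]$. These all lie in $\mathcal A$, and there are $J=O(\log(2/\epsilon))$ of them. Let $E_1$ be the event $|\xi|\le Ks$. For $a\ge2$, let $E_a$ be the event $Kas/2<|\xi|\le Kas$. Define
$$z_a=\frac{\xi\,\mathbf 1(E_a)}{Kas}\,x.$$
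The largest $a$ is at least $\frac12\bar\epsilon^{-1/(q-1)}$, so item 3 of Lemma 9 gives
$$\Big\|\sum_aKas\,\mathbb E_0z_a-g\Big\|\le t/8.\tag{7}$$

For every subgroup, $\|z_a\|\le C_2\sqrt d$ and $\mathbb E_iz_az_a^\top\preceq C_1I$. For the target, $\mathbb E_0z_az_a^\top\preceq O(a^{-q})I$. This is the previous bound when $a=1$, and item 2 of Lemma 9 when $a\ge2$. Set
$$\omega_a=\frac{\bar\epsilon}{8KJa}.$$

*Subspaces.* If $N\ge da^4/(\alpha^2\epsilon^4)$, apply Lemma 11 to $z_a$ with accuracy $\omega_a$ to obtain $P_a$. This uses $\tilde O(N)$ pairs. Otherwise put $P_a=I$. In both cases,
$$\operatorname{rank}P_a=\tilde O(\ell_a),\qquad\|(I-P_a)\mathbb E_0z_a\|\le\omega_a.$$

*Means.* Estimate $P_a\mathbb E_0z_a$ from $m'$ reference samples, using the median of means in each coordinate of an orthonormal basis for the range of $P_a$. For $m'=\Omega(\Lambda)$, with probability $1-\delta'$ the squared error is
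$$O\big(\operatorname{rank}(P_a)\,a^{-q}\Lambda/m'\big).$$
This is at most $\omega_a^2$ once $m'=\tilde\Omega(\ell_aa^{2-q}/\epsilon^2)$. Hence $m'=\tilde O(m^\star(N))$ suffices for all bands.

The resulting estimates $\hat\mu_a$ are within $2\omega_a$ of $\mathbb E_0z_a$. By (7), the vector $\hat g=\sum_aKas\,\hat\mu_a$ satisfies
$$\|\hat g-g\|\le\frac t8+\sum_a2Kas\,\omega_a=\frac t8+\frac t4<\frac t2.$$
This proves (2). ∎
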